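# Iterative α-(de)Blending without Smoothness: Almost Every Orientation Converges at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Heitz, Belcour and Chambon state that the stochastic and deterministic versions of iterative α-(de)blending have the same limit for all Riemann-integrable densities of finite variance. Their argument needs uniqueness for an ODE, which the literature obtains from additional regularity of the densities. We show that a rotation can replace this regularity. In dimension at least two, under the original hypotheses, both algorithms converge to one transport map for almost every rotation of the source. No rotation is needed if either density is radial. The error of the stochastic algorithm after $T$ steps is $T^{-1/2+o(1)}$, and it obeys a functional central limit theorem if the densities have any positive Sobolev regularity. A counterexample shows that "almost every" cannot be replaced by "every".

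## 1 Introduction

Iterative α-(de)Blending (IADB) [Heitz et al. 2023] moves a sample from one density to another in $T$ steps. Each step follows a segment drawn from a posterior distribution (Algorithm 1), or the mean of these segments (Algorithm 2). The main theorem of that paper says that the two algorithms agree as $T\to\infty$.

*The two algorithms share an ODE...* Its proof identifies a common drift, which is also the velocity of rectified flow and flow matching [Liu et al. 2023; Lipman et al. 2023; Albergo and Vanden-Eijnden 2023]. It gives no rate.

*...but an ODE need not define a map.* A common drift gives common trajectories only if solutions are unique, and continuity of the drift does not ensure this. Hertrich et al. [2025] obtain uniqueness for smooth sources. Mena et al. [2025] obtain it for regular densities with a common convex support. Zhou et al. [2026] prove a nearly first-order total variation bound for the deterministic sampler when the source is positive and has a Lipschitz score. Without uniqueness, Chambolle and Hertrich [2026] work with random solutions in place of maps. We know of no earlier rate for Algorithm 1.

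*Can we do without smoothness?* We can, if we rotate the source once before blending.

- **Convergence for rough densities.** For almost every rotation, the ODE defines a transport map and both algorithms converge to it. The densities may jump, vanish and have unbounded support.
- **Rates and fluctuations.** We find the exact error exponent of Algorithm 1 and, under slight regularity, its Gaussian limit. For $d\ge3$ and finite fourth moments, Algorithm 2 is first order up to a factor $T^{o(1)}$.
- **A necessary exception.** The original statement can fail for a prescribed orientation.

## 2 Blending with a Rotated Source

*Admissible densities.* We call a density on $\mathbb R^d$ admissible if it is bounded, continuous almost everywhere and of finite variance. This is how we read the hypotheses of Heitz et al. We fix two such densities $p_0,p_1$. For $R\in SO(d)$, we set $\rho_0=p_0\circ R^{-1}$ and $\rho_1=p_1$. A map from $\rho_0$ to $\rho_1$, composed with $R$, is a map from $p_0$ to $p_1$.

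*Definition of the blend.* For $0<\alpha<1$, let
$$(f*_\alpha g)(x)=\int f(x-\alpha w)\,g(x+(1-\alpha)w)\,dw. \tag{1}$$
If $(X_0,X_1)\sim\rho_0\times\rho_1$, then $X_\alpha=(1-\alpha)X_0+\alpha X_1$ has density $\rho_\alpha=\rho_0*_\alpha\rho_1$.

*Definition of the posterior.* Given $X_\alpha=x$, the direction $W=X_1-X_0$ has density proportional to the integrand of $\rho_0*_\alpha\rho_1$. We write $v(\alpha,x)$ for its mean and $\Sigma(\alpha,x)$ for its covariance. At $\alpha=0$, the posterior is the law of $X_1-x$. Where $\rho_\alpha(x)=0$ with $0<\alpha<1$, we set $W=0$. A *solution* is an absolutely continuous curve such that
$$\dot\gamma_\alpha=v(\alpha,\gamma_\alpha)\quad\text{for almost every }\alpha. \tag{2}$$

## 3 Convergence of Iterative α-(de)Blending

Let $h=1/T$ and $\alpha_t=th$. Both algorithms start at $y_0=z_0=x_0$.

*Algorithm 1 (stochastic).* Draw $W_t$ from the posterior at $(\alpha_t,y_t)$ and set $y_{t+1}=y_t+hW_t$. If $x_0\sim\rho_0$, then $y_t\sim\rho_{\alpha_t}$ by induction.

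*Algorithm 2 (deterministic).* Set $z_{t+1}=z_t+h\,v(\alpha_t,z_t)$.

**Theorem:** *convergence for almost every orientation.* Let $d\ge2$ and let $p_0,p_1$ be admissible. For Haar-almost every $R$ and $\rho_0$-almost every $x_0$:

**(i)** Equation (2) has exactly one solution $\gamma$ on $[0,1]$ starting at $x_0$. The map $x_0\mapsto\gamma_\alpha$ sends $\rho_0$ to $\rho_\alpha$ for every $\alpha\in[0,1]$.

**(ii)** $\max_t|z_t-\gamma_{\alpha_t}|\to0$, and $\max_t|y_t-\gamma_{\alpha_t}|\to0$ in probability.

Now draw $R$ uniformly and then $x_0\sim\rho_0$.

**(iii)** For every $\varepsilon>0$, with probability tending to one,
$$T^{-1/2-\varepsilon}\le\max_t|y_t-\gamma_{\alpha_t}|\le T^{-1/2+\varepsilon}.$$

**(iv)** Suppose that $p_0,p_1$ belong to the Sobolev space $H^\nu$ for some $\nu>0$. Then the process $\sqrt T\,(y_{\lfloor\alpha T\rfloor}-\gamma_\alpha)$ on $[0,1]$ converges in law, jointly with $(R,x_0)$, to the solution of
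$$dZ_\alpha=\nabla v(\alpha,\gamma_\alpha)Z_\alpha\,d\alpha+\Sigma(\alpha,\gamma_\alpha)^{1/2}dB_\alpha,\qquad Z_0=0,\tag{3}$$
where $B$ is an independent Brownian motion.

**(v)** Suppose that $d\ge3$ and that $p_0,p_1$ have finite fourth moments. Then, for every $\varepsilon>0$, $\max_t|z_t-\gamma_{\alpha_t}|\le T^{-1+\varepsilon}$ with probability tending to one. If the hypothesis of (iv) also holds, this error is $O_P(1/T)$.

If $p_0$ or $p_1$ is radial, all five statements hold with $R$ fixed to the identity.

**Proof.** The full argument is in Appendices A and B. The idea is that a blend multiplies two Fourier transforms, so it keeps an oscillation only if both densities contain it with the same direction and matching wavelengths. Averaging over $R$ separates the directions and gains $(d-1)/2$ derivatives. Averaging over $\alpha$ separates the wavelengths and gains another half. The total of $d/2$ derivatives is just enough to compare a typical trajectory with every nearby curve, including those computed by the two algorithms.

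## 4 An Exceptional Orientation

**Proposition.** For every $d\ge2$ there are admissible densities, with all moments finite, such that for $R=I$ and $x_0\sim p_0$ there is an $\alpha$ at which $y_{\lfloor\alpha T\rfloor}$ does not converge in probability to any function of $x_0$.

**Proof.** Appendix C gives the construction. It uses aligned oscillations in the two densities to create an infinite cascade of shears.

Any limit of Algorithm 2 is a function of $x_0$. The statement of Heitz et al. therefore fails for these densities, and the null set of rotations in our theorem cannot be removed.

## 5 Examples with Analytic Densities

*From a square to a disk.* Heitz et al. illustrate Algorithm 1 with these two uniform densities. The centred disk is radial, and both densities lie in $H^\nu$ for $\nu<1/2$. By (iv), the noise in that experiment is asymptotically Gaussian, of size $T^{-1/2}$.

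*Between Gaussians.* For two standard Gaussians, put $s_\alpha^2=\alpha^2+(1-\alpha)^2$. Then $\gamma_\alpha=s_\alpha x_0$ and $\Sigma=s_\alpha^{-2}I$. Hence $\sqrt T(y_T-x_0)$ converges to a centred Gaussian with covariance $\int_0^1s_\alpha^{-4}d\alpha\;I=(1+\pi/2)I$.

## 6 Discussion

*Origin of the tools.* Averaging Fourier transforms over rotations is classical in geometric measure theory [Mattila 2015]. The gain from $\alpha$ is a form of velocity averaging [Golse et al. 1988]. Proving uniqueness through a Lipschitz bound centred on one good trajectory is due to Caravenna and Crippa [2021], after a suggestion of Jabin, and was developed by Bruè et al. [2021] and Galeati [2024]. We treat $\alpha=0$ in the manner of Nagumo's uniqueness criterion. The passage to (3) follows the usual linearization for Markov chains [Ethier and Kurtz 1986], and the cascade adapts the mixing idea of Depauw [2003]. Our main new ingredient is Lemma 1, which supplies the centred Lipschitz bound without any derivative of the densities.

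*Limitations.* Our rates are asymptotic and concern exact posteriors. Unless a density is radial, their probabilities include the draw of $R$. We prove no rate for Algorithm 2 when $d=2$. For smooth sources, the bound of Zhou et al. is not implied by ours, since it is explicit in $d$ and allows singular targets.

## 7 Conclusion

Riemann integrability and finite variance do not always make the two IADB algorithms agree. In dimension at least two, they do so for almost every orientation of the source, and the stochastic error then has the same exponent as for Gaussians.

## A Proof of the Theorem

### A.1 Preliminaries

Below, $K$ is any ball centred at the origin. Constants may depend on $K$ and on the densities, but not on $R$, $T$ or $k$.

*The posterior moments are continuous.* Let $j_\alpha$ and $\Pi_\alpha$ be the integral $\rho_0*_\alpha\rho_1$ with the extra weights $w$ and $w\otimes w$. Put $U_\alpha=(\rho_\alpha,j_\alpha)=\rho_\alpha\,(1,v)$. If $x'$ and $x''$ are the arguments of $\rho_0$ and $\rho_1$ in (1), then
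$$w=\frac{x''-x}{1-\alpha}=\frac{x-x'}{\alpha}.\tag{4}$$
Use one expression for each factor of $w\otimes w$. Then $\rho,j,\Pi$ become finite sums, with smooth coefficients, of blends of the functions $\rho_i$ and $x\rho_i$, $i=0,1$. These functions lie in $L^2$, so $\rho,j,\Pi$ are continuous on $(0,1)\times\mathbb R^d$.

Bounding $\rho_0$ by its supremum when $\alpha\le1/2$, and $\rho_1$ otherwise, gives
$$\rho_\alpha\le C,\qquad |j_\alpha(x)|+|\Pi_\alpha(x)|\le C(1+|x|^2).\tag{5}$$
Differentiating $\mathbb E\,\varphi(X_\alpha)$ and $\mathbb E[W\varphi(X_\alpha)]$ for fixed $R$ gives, in distributions,
$$\partial_\alpha\rho=-\operatorname{div}j,\qquad\partial_\alpha j=-\operatorname{div}\Pi.\tag{6}$$

*A random rotation smooths the blend.* Define
$$Nu(x)=\sup_{y\ne x}\frac{|u(y)-u(x)|}{|y-x|},\qquad I_k=[2^{-k-1},2^{-k}]\quad(k\ge1).$$

**Lemma 1.** Let $d\ge2$ and $f,g\in L^1\cap L^2$. Let $u_\alpha$ be $f*_\alpha g$ with one factor composed with $R^{-1}$, where $R$ is uniform. Set
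$$\omega_k=\|\min(1,2^{-k}|\xi|)\hat f\|_2,\qquad\epsilon_k=\omega_k^{2/(d+2)}+2^{-k}.$$
With $C$ depending only on $f,g,K,d$:

(a) $\mathbb E\int_{I_k}\|\nabla u_\alpha\|_2\,d\alpha\le C\epsilon_k$.

(b) If $f$ is bounded, then $\mathbb E\int_{I_k}\|Nu_\alpha\|_{L^1(K)}\,d\alpha\le C\epsilon_k$.

(c) If moreover $d\ge3$ and $|x|g\in L^2$, then $\mathbb E\|Nu_\alpha\|_{L^1(K)}\le C2^k\epsilon_k$ for every $\alpha\in I_k$.

The proof is in Appendix B. From now on, $\epsilon_k$ is the sum of the sequences for $f=p_0$ and $f=p_1$. It tends to zero, and does so geometrically if $p_0,p_1\in H^\nu$. Thus
$$\Lambda_T:=1+\sum_{k\le\log_2T}\epsilon_k$$
is always $o(\log T)$, and is bounded under the hypothesis of (iv).

*Consequences for the velocity.* Let $D_k=I_k\cup(1-I_k)$. On $I_k$, use the first expression in (4), and apply the lemma with $f=p_0$ and $g=p_1$ or a component of $xp_1$. On $1-I_k$, exchange the two densities. Since $N(x\rho_\alpha)\le C+|x|N\rho_\alpha$, we get
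$$\mathbb E\int_{D_k}\|NU_\alpha\|_{L^1(K)}\,d\alpha\le C\epsilon_k.\tag{7}$$
Under the hypotheses of (v), we also get
$$\mathbb E\|NU_\alpha\|_{L^1(K)}\le C2^k\epsilon_k\qquad(\alpha\in D_k).\tag{8}$$
By (a) and (6),
$$\mathbb E\int_{D_k}\|\nabla_{\alpha,x}U\|_{L^1(K)}\,d\alpha=
\begin{cases}o(2^k)&\text{always},\\ O(\epsilon_k)&\text{with finite fourth moments}.\end{cases}\tag{9}$$
For the first line, we expand $\Pi$ with both expressions in (4), which costs a factor $1/(\alpha(1-\alpha))$, and apply (a) also with $f=xp_i$. For the second, we use twice the expression whose denominator is at least $1/2$.

*Freezing time costs little.* Define
$$\Theta_T=\sum_{t=1}^{T-1}\int_{\alpha_t}^{\alpha_{t+1}}\|U_\beta-U_{\alpha_t}\|_{L^1(K)}\,d\beta.$$
For $h\le\tau\le1/4$, use (5) on the steps not contained in $[\tau,1-\tau]$. This gives
$$\Theta_T\le C\tau+h\int_\tau^{1-\tau}\|\partial_\alpha U\|_{L^1(K)}d\alpha.$$
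Take $\tau=c\sqrt h$ with $c$ arbitrarily small, or take $\tau=h$. By (9),
$$\mathbb E\Theta_T=o(\sqrt h),\qquad\text{and}\quad\mathbb E\Theta_T\le Ch\Lambda_T\ \text{ with finite fourth moments}.\tag{10}$$

### A.2 The limit trajectory

By (7), (9) and Fatou's lemma, almost every $R$ satisfies $U\in W^{1,1}_{\rm loc}((0,1)\times\mathbb R^d)$ and, for all $K$,
$$\liminf_{n}\frac1n\int_{2^{-n}}^{1-2^{-n}}\|NU_\alpha\|_{L^1(K)}\,d\alpha=0.\tag{11}$$
Fix such an $R$.

We use the superposition principle [Ambrosio et al. 2008, Theorem 8.2.1]: if a weakly continuous curve of probability measures solves the continuity equation with $\iint|v|^2\rho<\infty$, then it is the family of marginals of a random solution of (2). Here $\int|v|^2\rho_\alpha\le\mathbb E|W|^2$. So there is a random solution $\gamma$ with $\gamma_\alpha\sim\rho_\alpha$ for all $\alpha$.

**Lemma 2.** If $U\in W^{1,1}_{\rm loc}((a,b)\times\mathbb R^d)$, then almost surely any such $\gamma$ satisfies $\rho_\alpha(\gamma_\alpha)>0$ for all $\alpha\in(a,b)$.

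**Proof.** Work on a compact subinterval and on the event $\{\gamma\subset K\}$. Let $U^n$ be mollifications of $U$, and write $D=\nabla_{\alpha,x}$. Along $\gamma$, the expected $L^1$ distance between $DU^n\,(1,v)$ and $DU\,(1,v)$ is at most $\iint_K|DU^n-DU|\,|U|$, which tends to zero. Since also $U^n\to U$ locally uniformly, $\alpha\mapsto U_\alpha(\gamma_\alpha)$ is absolutely continuous with derivative $DU\,(1,v)$.

Because $|(1,v)|=|U|/\rho$,
$$\mathbb E\Big[1_{\gamma\subset K}\int\frac{|\frac{d}{d\alpha}U_\alpha(\gamma_\alpha)|}{|U_\alpha(\gamma_\alpha)|}\,d\alpha\Big]\le\iint_K|DU|<\infty.$$
So the variation of $\log(c+|U_\alpha(\gamma_\alpha)|)$ stays bounded as $c\downarrow0$. Since $U_\alpha(\gamma_\alpha)\neq0$ for almost every $\alpha$, it never vanishes. Finally, $\rho=0$ implies $U=0$. ∎

*The trajectory has a tube of positive density.* Almost surely, $\rho_0$ is continuous and positive at $\gamma_0$. The formula
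$$\rho_\alpha(x)=(1-\alpha)^{-d}\,\mathbb E\,\rho_0\Big(\frac{x-\alpha X_1}{1-\alpha}\Big)$$
then bounds $\rho$ below near $(0,\gamma_0)$. The same holds near $(1,\gamma_1)$. With Lemma 2, this shows that the events
$$\Omega_r=\big\{\sup|\gamma|\le1/r,\ \ \rho_\alpha(y)\ge r\text{ whenever }0<\alpha<1,\ |y-\gamma_\alpha|\le r\big\}$$
increase to an event of probability one as $r\downarrow0$.

We work on $\Omega_r$, let constants depend on $r$, and take $K$ of radius $r+1/r$. In the tube $|y-\gamma_\alpha|\le r$, $0<\alpha<1$, the functions $v$ and $\Sigma$ are bounded and continuous, and
$$|v(\alpha,y)-v(\alpha,\gamma_\alpha)|\le\ell(\alpha)|y-\gamma_\alpha|,\qquad\ell(\alpha):=C\,NU_\alpha(\gamma_\alpha).\tag{12}$$

*The trajectory is unique.* Since $\gamma_\alpha$ has density at most $C$, (11) and Fatou's lemma give $\liminf_n\frac1n\int_{2^{-n}}^{1-2^{-n}}\ell=0$ almost surely on $\Omega_r$.

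Let $\tilde\gamma$ be any solution starting at $\gamma_0$, possibly on a shorter interval. Its speed is bounded until it leaves the tube. For $0<\alpha<1$ up to that time and $n$ large, Gronwall's inequality gives
$$|\tilde\gamma_\alpha-\gamma_\alpha|\le C2^{-n}\exp\int_{2^{-n}}^{1-2^{-n}}\ell .$$
The right side tends to zero along a subsequence. So $\tilde\gamma$ never leaves the tube and equals $\gamma$. This proves (i).

### A.3 Limit of both algorithms

Fix $(R,x_0)$ as above, and $r$ such that $\Omega_r$ holds. Consider sequences
$$x_t=x_0+h\sum_{s<t}v(\alpha_s,x_s)+\zeta_t.$$
Let $\theta$ be the first index with $|x_t-\gamma_{\alpha_t}|>r/2$, or $T$ if there is none. We claim that
$$\max_{t\le\theta}|\zeta_t|\to0\quad\Longrightarrow\quad\max_{t\le T}|x_t-\gamma_{\alpha_t}|\to0.$$

The polygons through the points $x_t-\zeta_t$, stopped at $\theta$, are uniformly Lipschitz. Every subsequence has a further subsequence along which they converge uniformly and $\theta/T\to\beta$. By dominated convergence, the limit solves (2) on $[0,\beta]$, so it equals $\gamma$ there. The error up to and including $\theta$ therefore tends to zero. This forces $\theta=T$ eventually and proves the claim.

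For Algorithm 2, $\zeta=0$. For Algorithm 1, $\zeta$ is the martingale
$$M_t=h\sum_{s<t}\big(W_s-v(\alpha_s,y_s)\big),$$
and Doob's inequality gives $\mathbb E\max_{t\le\theta}|M_t|^2\le Ch$. This proves (ii). It also shows that $\gamma$, as the limit of Algorithm 2, is measurable in $(R,x_0)$.

### A.4 Error of Algorithm 2

Now $(R,x_0)$ is random. Given $R$, each $\gamma_\alpha$ has density at most $C$, so (7) yields
$$\mathbb E\Big[1_{\Omega_r}\int_h^{1-h}\ell\Big]\le C\Lambda_T.\tag{13}$$
Assume the hypotheses of (v). Each $D_k$ contains at most $2^{1-k}T$ grid points, so (8) yields
$$\mathbb E\Big[1_{\Omega_r}\,h\sum_{t=1}^{T-1}\ell(\alpha_t)\Big]\le C\Lambda_T.$$

Let $d_t=\int_{\alpha_t}^{\alpha_{t+1}}|v(\alpha_t,\gamma_{\alpha_t})-v(\beta,\gamma_\beta)|\,d\beta$. On $\Omega_r$, we have $d_0+d_{T-1}\le Ch$. For the other steps and large $T$, inserting $v(\beta,\gamma_{\alpha_t})$ gives
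$$d_t\le C\int_{\alpha_t}^{\alpha_{t+1}}\big(|U_\beta-U_{\alpha_t}|(\gamma_{\alpha_t})+h\,\ell(\beta)\big)\,d\beta .$$
Hence $\mathbb E[1_{\Omega_r}\sum_td_t]\le Ch\Lambda_T$, by (10) and (13).

By (ii), $z$ stays in the tube for large $T$. The discrete Gronwall inequality then gives
$$\max_t|z_t-\gamma_{\alpha_t}|\le\Big(\sum_td_t\Big)\exp\Big(h\sum_{t=1}^{T-1}\ell(\alpha_t)\Big).$$
Markov's inequality and the bounds on $\Lambda_T$, followed by $r\downarrow0$, prove (v).

### A.5 Error of Algorithm 1

Write $y(\alpha)=y_{\lfloor\alpha T\rfloor}$, $M(\alpha)=M_{\lfloor\alpha T\rfloor}$ and $e(\alpha)=y(\alpha)-\gamma_\alpha$. On $\Omega_r$, $\sup|e|$ differs from the error in (iii) by $O(h)$. We work on $A_T=\Omega_r\cap\{\sup|e|\le r\}$, whose probability tends to $\mathbb P(\Omega_r)$ by (ii). There,
$$e(\alpha)=\int_0^\alpha\big[v(\beta,y(\beta))-v(\beta,\gamma_\beta)\big]d\beta+M(\alpha)+Q(\alpha),\tag{14}$$
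where
$$\sup|Q|\le Ch+C\sum_{t=1}^{T-1}\int_{\alpha_t}^{\alpha_{t+1}}|U_\beta-U_{\alpha_t}|(y_t)\,d\beta .$$
Given $R$, $y_t$ has density $\rho_{\alpha_t}\le C$. So (10) gives $\mathbb E[1_{A_T}\sup|Q|]=o(\sqrt h)$.

*The noise is asymptotically Gaussian.* Condition on $(R,x_0)$ and stop $M$ at $\theta$. By (ii), the predictable covariance of $\sqrt T M(\alpha)$ converges in probability to $\int_0^\alpha\Sigma(\beta,\gamma_\beta)d\beta$.

In the tube, the posterior density of $X_1$ is at most $C\rho_1$ when $\alpha\le1/2$, and that of $X_0$ is at most $C\rho_0$ otherwise. By (4), $|W|^2$ is uniformly integrable over these posteriors, which gives the conditional Lindeberg condition. These two facts are the hypotheses of the martingale functional central limit theorem [Jacod and Shiryaev 2003, Theorem VIII.3.33]. It yields
$$\sqrt T M\Rightarrow\int_0^\cdot\Sigma(\beta,\gamma_\beta)^{1/2}dB_\beta.\tag{15}$$
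Each $\Sigma(\beta,\gamma_\beta)$ is positive definite, because the posterior has a density.

*Upper bound.* The first and last steps contribute $O(h)$ to the integral in (14). By (12) and Gronwall's inequality,
$$\sup|e|\le\big(\sup|M|+\sup|Q|+Ch\big)\exp\int_h^{1-h}\ell.\tag{16}$$
The first factor is $O_P(\sqrt h)$. The exponent is $o_P(\log T)$ by (13).

*Lower bound.* Equation (14) also gives
$$|M(3/4)-M(1/4)|\le\Big(2+\int_{1/4}^{3/4}\ell\Big)\sup|e|+2\sup|Q|.$$
By (15), $\sqrt T$ times the left side has a limit law with no atom at zero. So $\sqrt T\sup|e|$ is bounded away from zero in probability. Letting $r\downarrow0$ proves (iii).

*Fluctuations.* Under the hypothesis of (iv), (13) gives $\ell\in L^1(0,1)$ almost surely, and (16) gives $\sup|e|=O_P(\sqrt h)$.

For almost every $\alpha$, $NU_\alpha$ is finite almost everywhere. Stepanov's theorem then makes $U_\alpha$ differentiable almost everywhere. Since $\gamma_\alpha$ has a density, almost surely $G_\alpha=\nabla v(\alpha,\gamma_\alpha)$ exists for almost every $\alpha$, with $|G_\alpha|\le\ell(\alpha)$. By dominated convergence,
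$$\int_0^1\sup_{0<|y|\le c}\frac{|v(\alpha,\gamma_\alpha+y)-v(\alpha,\gamma_\alpha)-G_\alpha y|}{|y|}\,d\alpha\to0\qquad(c\downarrow0).$$
Thus (14) becomes, uniformly in $\alpha$,
$$\sqrt Te(\alpha)=\int_0^\alpha G_\beta\sqrt Te(\beta)\,d\beta+\sqrt TM(\alpha)+o_P(1).$$
The solution of this linear equation depends continuously on its forcing term in the uniform norm. Now (15) proves (iv).

*Radial densities.* If $p_0$ is radial, nothing depends on $R$. If $p_1$ is radial, applying $R^{-1}$ to all points turns the problem for $R$ into the problem for the identity. This proves the last assertion of the theorem. ∎

## B Smoothing by Rotation

We prove Lemma 1. Put $\sigma=2^{-k}$ and let $L\ge1$. Define $N_L$ like $N$, with the supremum restricted to $|y-x|\le L\sigma$.

*Band-limited functions.* We use an estimate of Peetre type. Let $\mathcal Mu$ be the square root of the Hardy–Littlewood maximal function of $|u|^2$. The weak $(1,1)$ inequality gives $\|\mathcal Mu\|_{L^1(K)}\le C\|u\|_2$. If $\hat u$ is supported in a bounded set $E$, then
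$$\sup_{|y-x|\le r}|u(y)|\le C\big(r^d\,|E+B(0,1/r)|\big)^{1/2}\mathcal Mu(x).\tag{17}$$
To see this, take a Schwartz function $\varphi$ with spectrum in the unit ball and $|\varphi|\ge1$ on the unit ball. Apply Fourier inversion and Cauchy–Schwarz to $u\,\varphi((\cdot-x)/r)$, whose $L^2$ norm is at most $Cr^{d/2}\mathcal Mu(x)$.

Suppose that $E\subset B(0,2\lambda)$ with $\lambda\sigma\ge1$, and let $r=|y-x|$. For $r\le1/\lambda$, (17) applied to $\nabla u$ bounds the difference quotient by $C\mathcal M(\nabla u)(x)$. For $1/\lambda\le r\le L\sigma$, (17) bounds it by $Cr^{d/2-1}\lambda^{d/2}\mathcal Mu(x)$. Since $d\ge2$,
$$\|N_Lu\|_{L^1(K)}+\|\nabla u\|_2\le CL^{d/2}\sigma^{-1}(\sigma\lambda)^{d/2}\|u\|_2.\tag{18}$$
If $E$ is the shell $\lambda\le|\xi|\le\lambda+1/\sigma$, then $|E+B(0,1/r)|\le CL\lambda^{d-1}/r$ in the second range. For $d\ge3$, the same argument gives
$$\|N_Lu\|_{L^1(K)}\le CL^{d/2}\sigma^{-1}(\sigma\lambda)^{(d-1)/2}\|u\|_2.\tag{19}$$

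*Averaging over the rotation.* The Fourier transform of $f*_\alpha g$ is $\hat f((1-\alpha)\xi)\,\hat g(\alpha\xi)$. It is integrable, so the frequency decompositions below converge uniformly. Let
$$F(s)=s^{d-1}\int_{S^{d-1}}|\hat f(s\theta)|^2d\theta,$$
and define $G$ likewise from $g$. Both are integrable on $(0,\infty)$. Averaging over $R$ replaces the squared modulus of one factor by its spherical mean. Hence
$$\mathbb E\int_{a\le|\xi|<b}|\hat u_\alpha|^2=c_d\int_a^b\frac{F((1-\alpha)s)\,G(\alpha s)}{(\alpha(1-\alpha)s)^{d-1}}\,ds.\tag{20}$$

*Low frequencies.* Let $\alpha\in I_k$, and let $u^{\rm low}_\alpha$ be the part with $|\xi|<1/\sigma$. Since $|\hat g|\le\|g\|_1$, we have $\|\nabla u_\alpha^{\rm low}\|_2\le C\omega_k/\sigma$. Applying (17) to this gradient with $r=L\sigma$ gives
$$\|N_Lu^{\rm low}_\alpha\|_{L^1(K)}\le CL^{d/2}\omega_k/\sigma.$$

*High frequencies, integrated in time.* For $m\ge0$ and $\lambda=2^m/\sigma$, let $u^m_\alpha$ be the part with $\lambda\le|\xi|<2\lambda$. The change of variables $(s,\alpha)\mapsto((1-\alpha)s,\alpha s)$ has Jacobian $s$. So (20) gives
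$$\mathbb E\int_{I_k}\|u^m_\alpha\|_2^2\,d\alpha\le C\sigma(\sigma\lambda)^{-d}a_m^2b_m^2,\qquad a_m^2=\int_{\lambda/2}^{2\lambda}F,\quad b_m^2=\int_{2^{m-1}}^{2^{m+1}}G.$$
By Cauchy–Schwarz,
$$\mathbb E\int_{I_k}\|u^m_\alpha\|_2\,d\alpha\le C\sigma(\sigma\lambda)^{-d/2}a_mb_m,\qquad\sum_ma_mb_m\le C\omega_k.$$
Summing (18) over $m$ and adding the low frequencies yields
$$\mathbb E\int_{I_k}\big(\|N_Lu_\alpha\|_{L^1(K)}+\|\nabla u_\alpha\|_2\big)d\alpha\le CL^{d/2}\omega_k.\tag{21}$$
Taking $L=1$ proves (a).

*High frequencies, at a fixed time.* Under the hypotheses of (c), $\hat g\in H^1$, so $\int_{1/2}^\infty(G+|G'|)<\infty$. Let $S_n=[n/\sigma,(n+1)/\sigma)$ for $n\ge1$. The intervals $\alpha S_n$ are disjoint, lie in $[1/2,\infty)$, and have length between $1/2$ and $1$. Therefore $\sum_n\sup_{\alpha S_n}G\le C$.

By (20), the part of $u_\alpha$ with $|\xi|\in S_n$ has expected squared $L^2$ norm at most
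$$Cn^{1-d}\,\Big(\sup_{\alpha S_n}G\Big)\int_{(1-\alpha)S_n}F.$$
Summing (19) by Cauchy–Schwarz and adding the low frequencies yields
$$\mathbb E\|N_Lu_\alpha\|_{L^1(K)}\le CL^{d/2}\omega_k/\sigma.\tag{22}$$

*Distant points.* If $f$ is bounded, then $\|u_\alpha\|_\infty\le2^d\|f\|_\infty\|g\|_1$ on $I_k$. Hence $Nu_\alpha\le N_Lu_\alpha+C/(L\sigma)$. Choosing $L=\max(1,\omega_k^{-2/(d+2)})$ in (21) and (22) proves (b) and (c). ∎

## C Construction of the Exceptional Orientation

It suffices to treat $d=2$. For larger $d$, multiply both densities by the uniform density on $[0,1]^{d-2}$. The first two coordinates then follow the planar algorithm.

### C.1 Objective of the construction

The polygons through $(y_t)$ satisfy $\mathbb E\int|\dot y|^2=\mathbb E|W|^2$, so their laws are tight. Any subsequential limit $\gamma$ has marginals $\rho_\alpha$.

Let $\tilde v\in C_c((0,1)\times\mathbb R^2;\mathbb R^2)$. The function $\beta\mapsto\|j_\beta-\tilde v\rho_\beta\|_1$ is bounded and continuous, so its Riemann sums converge. Also $\mathbb E|M_t|^2\le h\,\mathbb E|W|^2$. Passing to the limit in the recursion therefore gives
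$$\mathbb E\Big|\gamma_\alpha-\gamma_0-\int_0^\alpha\tilde v(\beta,\gamma_\beta)d\beta\Big|\le\int_0^1\|j_\beta-\tilde v\rho_\beta\|_1\,d\beta.$$
Letting $\tilde v\to v$ in $L^1(\rho\,dx\,d\beta)$ shows that $\gamma$ solves (2).

It is thus enough to construct densities for which **no random solution with marginals $\rho_\alpha$ is a function of its starting point**.

### C.2 Shears from blends

*One-dimensional profiles.* Let $\alpha\in[1/2,2/3]$ and $0<x<1/3$. The blend of $x^{z-1}1_{[0,1]}$ and $x^{z'-1}1_{[0,1]}$ is
$$\mathrm{Beta}(z,z')\,x^{z+z'-1}(1-\alpha)^{-z}\alpha^{-z'}.$$
Its flux, meaning (1) with weight $w$, is this expression multiplied by $\frac{x}{z+z'}\big(\frac{z'}\alpha-\frac z{1-\alpha}\big)$.

Let $b(x)=2x1_{[0,1]}(x)$. The blend $\rho^b=b*_\alpha b$ has velocity and distribution function
$$v^b=\frac x2\Big(\frac1\alpha-\frac1{1-\alpha}\Big),\qquad a(\alpha,x)=\frac{x^4}{6\alpha^2(1-\alpha)^2}.$$
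For large $\lambda$, let $c(x)=b(x)(1+\cos(2\lambda\log x+\phi))$ and $z=2+2i\lambda$. We have $\mathrm{Beta}(2,z)=O(\lambda^{-2})$, and $\mathrm{Beta}(z,\bar z)$ is exponentially small. So $c*_\alpha c=q\rho^b$ has flux $q\rho^bv^b+O(\lambda^{-2})$, where
$$q=1+\kappa_\lambda\cos(\lambda\log a+\phi')+O(\lambda^{-2}),\qquad\kappa_\lambda=3|\mathrm{Beta}(z,z)|\asymp\lambda^{-1/2}.\tag{23}$$
The last estimate is Stirling's formula. Any phase $\phi'$ can be obtained by choosing $\phi$, and $0\le q\le4$. We also allow the plain profile $c=b$, for which $q=1$ and there are no error terms.

*Beams.* Start with $b(x_1)b(x_2)$ in both densities. For $m\ge1$, let $\beta_m=1/2+2^{-m-3}$ and $V_m=\pm100^{m^2}$. A horizontal *beam* with weight $\eta_m\le1$ and profile $c_m$ adds
$$\eta_m1_{[0,1]}(x_1+\beta_mV_m)\,c_m(x_2)\ \text{ to }p_0,\qquad\eta_m1_{[0,1]}(x_1-(1-\beta_m)V_m)\,c_m(x_2)\ \text{ to }p_1.$$
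A vertical beam exchanges the coordinates. We normalize at the end, which does not change $v$.

The blend of the two halves of beam $m$ is supported in the unit square shifted by $(\alpha-\beta_m)V_m$ along its axis. It meets the unit square only in the *window* $|\alpha-\beta_m|\le1/|V_m|$. These windows are disjoint and lie in $(1/2,2/3)$.

Give the central piece index $0$, with $V_0=0$. For $\alpha\in[1/2,2/3]$, a blend of pieces with indices $m>l$ is shifted by at least $|V_m|/6-|V_l|/3$. It therefore misses the unit square.

*Effect of one beam.* Let $J=[0.01,0.02]$. Consider a solution in $(0,1/3)^2$ whose *labels* $a^i=a(\alpha,x_i)$ stay in $J$. The labels are constant between windows.

In the window of a horizontal beam, let $k$, $v^k$ and $\Phi$ be the density, velocity and distribution function of its first-coordinate blend. Along the solution, $\dot a^1=\rho^b(\dot x_1-v^b)$ and $\dot\Phi=k(\dot x_1-v^k)$. The two components of $\rho\dot x=j$ therefore read
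$$\dot a^1=-\eta^2q(\alpha,x_2)\,\dot\Phi,\qquad\dot a^2=O(\eta^2\lambda^{-2}).\tag{24}$$
Now $\dot x_1$ lies between $v^b$ and $v^k$, with $|v^b|\le1$ and $|v^k-V_m|\le1$. So $\Phi$ moves monotonically from one end of $[0,1]$ to the other. Crossing the window shifts $a^1$ by $\pm\eta^2$ times an average of $q$, and we choose the sign through $V_m$.

### C.3 The cascade

*Stripes.* Put $\delta_n=\exp(-(3/2)^n)$, so that $\delta_{n+1}=\delta_n^{3/2}$. Divide $J$ into $n^2$ equal intervals. Let $\theta_n$ equal $a/\delta_n$ at their endpoints and be affine in $\log a$ on each of them. Define $s_n=(-1)^{\lfloor\theta_n\rfloor}$. Then $s_n\to0$ weakly. For large $n$, outside a subset of $J$ of measure $O(n^{-2})$:

1. $s_n(a+i\delta_n+e)=(-1)^is_n(a)$ for $i\in\{0,1\}$ and all $|e|\le10\delta_n/n^2$.
2. $|s_n-P_n|\le n^{-2}$. Here $P_n$ is a sum of at most $n^C$ terms $\mu\cos(\lambda\log a+\phi)$, with $|\mu|\le C$ and $\delta_n^{-1}/C\le\lambda\le n^C\delta_n^{-1}$.

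The first property follows from $\theta_n'=(1+O(n^{-2}))/\delta_n$. For the second, use the variable $\log a$, in which $s_n$ is a sum of $n^2$ products of an interval indicator and a square wave of frequency $\asymp\delta_n^{-1}$. Regard the indicators as $2\pi$-periodic, and replace every factor by its Fejér mean of order $n^8$. The total $L^1$ error is $O(n^{-6}\log n)$, and Markov's inequality applies.

*Stages.* We follow time backward, so beams are crossed in the order $m=1,2,\dots$ We group them into stages $n\ge n_0$, with $n_0$ large. In stage $n$, write $(a,a')=(a^1,a^2)$ if $n$ is even and $(a,a')=(a^2,a^1)$ otherwise. The stage performs, in order, the two shears
$$a\leftarrow a+\delta_n\frac{1-P_{n+1}(a')}2,\qquad a'\leftarrow a'+\delta_{n+1}\frac{1-P_n(a)}2.\tag{25}$$
Each cosine in a shear gets one beam, with $\eta^2\kappa_\lambda$ equal to its amplitude. One plain beam then corrects the constant term.

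Stage $n$ uses at most $n^C$ beams, and by (23) their weights satisfy
$$\eta^2\le n^C\delta_n\delta_{n+1}^{-1/2}=n^C\delta_n^{1/4}.$$
Their speeds satisfy $|V_m|\le\exp(n^C)$. The densities are therefore bounded, piecewise continuous and have all moments. Moreover, $\sum_m\eta_m\to0$ as $n_0\to\infty$.

During a shear built from $P_l$, where $l\in\{n,n+1\}$, the transverse label drifts by at most $n^C\delta_l^2$, by (24). So each phase moves by at most $n^C\delta_l$. Both shears in (25) are thus realized with error at most $n^C\delta_n^2\le\delta_{n+1}/n^2$.

*A sign is passed to ever finer stripes.* Let $\gamma$ be any random solution with marginals $\rho_\alpha$. Let $J'$ be the middle third of $J$, and let $E$ be the event that the labels at time $1/2$ lie in $J'^2$. For large $n_0$, (24) keeps these paths' labels in $J^2$ throughout $[1/2,2/3]$. At time $1/2$ and between windows, the labels have a constant density on $J^2$, which lies in $[1/2,1]$.

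Let $S_n$ be the value of $s_n(a)$ at the start of stage $n$. On $E$, except with probability $O(n^{-2})$, properties 1 and 2 apply to both shears. They transform the pair of signs $(s_n(a),s_{n+1}(a'))$ as
$$(S,S')\mapsto(SS',S')\mapsto(SS',S).$$
Hence $S_{n+1}=S_n$, and summing the exceptional probabilities gives $\mathbb P(E,\ S_n\ne S_{n_0})\le C/n_0$ for all $n$.

Let $\varphi$ be a continuous function of the labels, supported in $J'^2$, with $|\varphi|\le1$. The labels at the start of stage $n$ approach those at time $1/2$ uniformly, and $s_n\to0$ weakly. So $\mathbb E[\varphi(\gamma_{1/2})S_n]\to0$, which gives
$$|\mathbb E[\varphi(\gamma_{1/2})S_{n_0}]|\le C/n_0.$$
This extends to measurable $\varphi$ by approximation. If $\gamma$ were a function of $\gamma_{1/2}$, we could take $\varphi(\gamma_{1/2})=1_ES_{n_0}$ and obtain $|J'|^2/2\le C/n_0$. This is false for large $n_0$. So $\gamma$ is not a function of $\gamma_{1/2}$.

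*The midpoint determines the starting point.* On a compact subset of $(0,1/2]\times\mathbb R^2$, only finitely many blends of pieces are nonzero. This is because $(\beta_m-1/2)|V_m|\to\infty$ and $|V_{m+1}/V_m|\to\infty$. Each piece is bounded, compactly supported and of bounded variation. So these blends and their moments are Lipschitz in $x$, and by (6), $U$ is locally Lipschitz on $(0,1/2]\times\mathbb R^2$.

By Lemma 2 and $\gamma_{1/2}\sim\rho_{1/2}$, almost every path stays in $\{\rho>0\}$ on $(0,1/2]$. There $v$ is locally Lipschitz, so backward uniqueness makes $\gamma_0$ a function of $\gamma_{1/2}$. If $\gamma$ were a function of $\gamma_0$, it would be a function of $\gamma_{1/2}$, which we have excluded. This proves the proposition. ∎
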